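# An approximation algorithm with additive error 3/2 for two-dimensional vector packing into unrelated bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-dimensional vector packing into unrelated bins. Every bin has its own two capacities, and an item may be eligible for only some bins and have a different size in $[0,1]^2$ in each. Given that the items fit, how well can they be packed in polynomial time? We give an algorithm that exceeds the two capacities of each bin by at most $\alpha$ and $\beta$ whenever $\alpha,\beta\ge1$ and $\alpha+\beta\ge3$. We prove that the same task is NP-hard for every other fixed pair. Thus the best common additive error is exactly $3/2$, unless $P=NP$. As a consequence, the approximation ratio for two-dimensional makespan scheduling on unrelated machines improves from 3 to $5/2$. We also show that the factor 2 known for identical bins does not carry over. Three copies of every bin suffice, but finding a packing into two copies is NP-hard, even for unit bins that differ only in their eligible items.

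*Keywords:* Vector packing; Unrelated machines; Iterative rounding; Worst-case analysis

## 1. Introduction

In the *two-dimensional vector packing problem*, items have an $x$-size and a $y$-size, and a set of items fits into a bin if its total size is at most one in both coordinates. Kellerer and Kotov [14] gave an $O(n\log n)$ algorithm which arranges bins in small groups, called *bunches*, and spends at most two bins per bin of an optimal solution. With larger running times, Bansal, Eliáš and Khan [4] obtained the absolute ratio $3/2+\varepsilon$, and Kulik, Mnich and Shachnai [15] the asymptotic ratio $4/3+\varepsilon$. All these algorithms rely on the bins being interchangeable.

In one dimension the factor 2 needs no such assumption. Call bins *unrelated* if each has its own capacity, its own eligible items and its own item sizes, scaled to be at most 1. If the items fit into the given bins, the algorithm of Lenstra, Shmoys and Tardos [16] overfills each bin by at most one item. Shmoys and Tardos [20] achieve this without increasing the assignment cost. So it is enough to add 1 to every capacity, or to replace every bin by a bunch of two copies. A recent preprint [22] shows, under a complexity assumption, that the resulting ratio 2 for the makespan is optimal.

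We ask whether the two generalizations can be combined. *Does doubling still work for bins that are both two-dimensional and unrelated? If not, what does the second dimension cost?*

The model is the two-resource case of the multi-resource generalized assignment problem [10]. For $d$ resources, linear programming gives additive error $d$ and ratio $d+1$ (see [2,13]). Partial resampling gives the ratio $O(\log d/\log\log d)$ for large $d$ [11], and there is an approximation scheme when $d$ and the number of bin types are fixed [6]. For $d=2$, the best general bounds known to us are additive error 2 and ratio 3.

In this paper we determine the cost of the second dimension for both remedies.

- Additive errors $\alpha$ and $\beta$ in the two coordinates can be achieved in polynomial time if $\alpha,\beta\ge1$ and $\alpha+\beta\ge3$. Every other fixed pair is NP-hard to achieve, even on instances whose items fit. The case $\alpha=\beta=3/2$ yields the ratio $5/2$ for the makespan.
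- A standard argument gives bunches of three copies. We prove that bunches of two are NP-hard to achieve, even if the two copies may pool their capacities.

The following example shows where the one-dimensional argument fails. An item of size $(1,1)$ is spread evenly over $K$ bins. Each of these bins also holds $2/3$ of an item of size $(1,0)$ and $2/3$ of an item of size $(0,1)$. The remaining thirds lie in a private partner bin, where both items have size $(1,1)$. After rounding, some bin receives the first item. If it keeps one of its own items, its load grows by $4/3-1/K$ in one coordinate. If it keeps neither, the load of its partner grows by $4/3$. Thus one item can displace two. Repeating this step drives the error towards $3/2$, and we will turn the repeated example into a hardness proof.

Our algorithm is an iterative relaxation, with a counting argument of the kind used in [3,13]. Such algorithms discard the constraints of a bin once these cannot be violated by much. We instead replace the two constraints by a single one, which requires the bin to give up one item from a suitable set.

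## 2. Algorithm and analysis

We start with notation. There are $n$ items, $m$ bins and a set $E$ of *eligible* pairs $(i,j)$ of an item and a bin. Each eligible pair has a size $b_{ij}=(b^x_{ij},b^y_{ij})\in[0,1]^2$ and a cost $c_{ij}$. Bin $j$ has capacity $(X_j,Y_j)$. All numbers, including the errors $\alpha,\beta\ge0$, are rational. Each coordinate of each bin can be scaled separately, so the bound 1 may be read as the largest size occurring there.

A *fractional assignment* is a vector $z\ge0$ indexed by $E$ with $\sum_jz_{ij}=1$ for every item $i$. It is an *assignment* if it is integral. The *weight* of bin $j$ is
$$W_j(z)=(W^x_j(z),W^y_j(z))=\sum_i z_{ij}b_{ij}.$$
We say that $z$ has *overflow* $(\alpha,\beta)$ if $W_j^x(z)\le X_j+\alpha$ and $W_j^y(z)\le Y_j+\beta$ for all $j$. It is *feasible* if it has overflow $(0,0)$. An instance is feasible if it has a feasible assignment. The pair $(\alpha,\beta)$ is *admissible* if
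$$\alpha\ge1,\qquad\beta\ge1,\qquad\alpha+\beta\ge3.$$
Fix an admissible pair for this section.

During the algorithm every bin is *open* or *closed*. A closed bin $j$ may have a *guard* $T_j$, which is a set of items eligible for $j$. The current linear program $LP$ minimizes the cost over all fractional assignments satisfying
$$W_j^x(z)\le X_j,\quad W_j^y(z)\le Y_j\qquad\text{for every open bin } j,\tag{1}$$
$$\sum_{i\in T_j}z_{ij}\le|T_j|-1\qquad\text{for every guard }T_j.\tag{2}$$
For a solution $z$, let $S_j=\{i:z_{ij}>0\}$. The *deficit* of bin $j$ is
$$D_j=\sum_{i\in S_j}(1-z_{ij}).$$

Bins are closed by the following procedure.

**Procedure Close($j$).** Compute
$$(e^x,e^y)=\sum_{i\in S_j}(1-z_{ij})\,b_{ij},$$
the weight that bin $j$ would gain by receiving all of $S_j$. Declare $j$ closed. If $e^x>\alpha$ or $e^y>\beta$, give it the guard
$$T_j=\{i\in S_j:\ b^x_{ij}\ge e^x-\alpha\ \text{ and }\ b^y_{ij}\ge e^y-\beta\}.$$

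The main algorithm has three steps.

1. Declare all bins open.
2. While there is an open bin:
   - 2.1. Compute an optimal vertex $z$ of $LP$.
   - 2.2. Delete from $E$ every pair $(i,j)$ with $z_{ij}=0$. If $i\in T_j$ for such a pair, cancel the guard $T_j$.
   - 2.3. Choose an open bin $j$ with $D_j\le2$ and call Close($j$).
3. Output an optimal vertex of $LP$.

The first lemma shows that Step 2.3 can be carried out.

**Lemma 1.** *After Step 2.2, some open bin has deficit at most 2.*

**Proof.** The point $z$ is a vertex of the face on which the deleted variables vanish. Since every variable is at most 1, the cancelled constraints are redundant on this face. Hence $z$ is a vertex of the new polytope, and all its coordinates are positive.

Let $m_0$ be the number of open bins and $m_1$ the number of guards for which (2) is tight. Then $|E|\le n+2m_0+m_1$, and so
$$\sum_jD_j=|E|-n\le2m_0+m_1.$$
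A tight guard satisfies $\sum_{i\in T_j}(1-z_{ij})=1$, so its bin has deficit at least 1. Therefore the deficits of the open bins add up to at most $2m_0$. □

The next lemma is where admissibility is used.

**Lemma 2.** *If Close($j$) creates a guard, the current solution $z$ satisfies its constraint (2).*

**Proof.** Write $D=D_j$ and $u(S)=\sum_{i\in S}(1-z_{ij})$ for $S\subseteq S_j$. We have to prove $u(T_j)\ge1$. Let
$$N^x=\{i\in S_j:b^x_{ij}<e^x-\alpha\},\qquad N^y=\{i\in S_j:b^y_{ij}<e^y-\beta\},$$
so that $T_j=S_j\setminus(N^x\cup N^y)$. If $e^x\le\alpha$, then $N^x$ is empty. We claim that
$$e^x>\alpha\quad\Longrightarrow\quad u(N^x)\le D-\alpha.\tag{3}$$

Put $t=e^x-\alpha$. From $e^x\le D\le2$ and $\alpha\ge1$ we get $0<t\le D-\alpha\le1$. The claim is clear if $u(N^x)=0$. Otherwise,
$$\alpha+t=e^x<t\,u(N^x)+D-u(N^x),$$
and hence
$$(1-t)\,u(N^x)<D-\alpha-t\le(1-t)(D-\alpha).$$
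This forces $t<1$ and proves (3). The same argument applies to the $y$-coordinate.

If only $e^x>\alpha$ holds, then $u(T_j)\ge D-(D-\alpha)=\alpha\ge1$. If only $e^y>\beta$ holds, then $u(T_j)\ge\beta\ge1$. If both hold, then
$$u(T_j)\ge D-(D-\alpha)-(D-\beta)=\alpha+\beta-D\ge1.\qquad\square$$

We can now prove the guarantee of the algorithm.

**Theorem 1.** *Let $(\alpha,\beta)$ be admissible, and suppose that there is a feasible fractional assignment of cost $C$. Then the algorithm finds, in polynomial time, an assignment with overflow $(\alpha,\beta)$ and cost at most $C$.*

**Proof.** By Lemma 1, every iteration closes a bin. By Lemma 2, the solution of one iteration is feasible for the next program. So $LP$ stays feasible and its optimum never increases. We solve $m+1$ linear programs, each of polynomial size.

In Step 3 no constraint (1) remains. Every variable occurs in one item equation and in at most one constraint (2), always with coefficient 1. The matrix is therefore totally unimodular, and the output is an assignment.

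Fix a bin $j$, and take $S_j$, $e^x$ and $e^y$ from the call Close($j$). The bin finally receives a subset of $S_j$. Since (1) held at the time of the call, the total size of $S_j$ in this bin is at most $(X_j+e^x,Y_j+e^y)$. If no guard was created, this is within the required bound.

Otherwise some item of $T_j$ is not assigned to $j$, either because its pair was deleted or because of (2). This item has size at least $(e^x-\alpha,e^y-\beta)$. The final weight is thus at most $(X_j+\alpha,Y_j+\beta)$. □

In two-dimensional scheduling on unrelated machines there are no capacities, and the sizes are arbitrary vectors of non-negative integers. The *makespan* is the largest weight of any machine in either coordinate. Let $p_{\max}$ be the largest coordinate of an eligible size.

**Corollary 1.** *For two-dimensional scheduling on unrelated machines, a schedule of makespan at most $OPT+\frac32\min\{p_{\max},OPT\}\le\frac52\,OPT$ can be found in polynomial time.*

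**Proof.** For an integer $L$, delete the pairs having a coordinate larger than $L$ and give every machine capacity $(L,L)$. Binary search finds the least $L$ for which there is a feasible fractional assignment, and $L\le OPT$. The case $L=0$ is trivial. Otherwise divide sizes and capacities by $\min\{p_{\max},L\}$, and apply Theorem 1 with $\alpha=\beta=3/2$. □

## 3. Optimality of the additive error

We first show that no other pair can be obtained by rounding.

**Lemma 3.** *Let $(\alpha,\beta)$ be not admissible. Then there are a system $H$ of items and bins, a rational fractional assignment $z$ and a number $\theta>0$ such that, for every assignment $A$ of $H$:*

(a) *$W_j(A)\le(3,3)$ for all bins $j$;*

(b) *some bin $j$ has $W^x_j(A)\ge W^x_j(z)+\alpha+\theta$ or $W^y_j(A)\ge W^y_j(z)+\beta+\theta$.*

**Proof.** Choose an integer $K\ge2$ such that, with $\theta=1/K$, either $\min\{\alpha,\beta\}\le1-2\theta$, or $\alpha,\beta\ge1$ and $\alpha+\beta\le3-4\theta$.

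The system consists of $K$ identical chains of bins $B_0,B_1,\dots$ and a root item. The root has size $(1,1)$ in the first bin of each chain, and $z$ spreads it evenly over these bins. It is the *incoming* item of $B_0$. Every later bin will have two incoming items, also of size $(1,1)$. Let $\xi_\ell$ be the sum of $1-z_{iB_\ell}$ over the incoming items $i$ of $B_\ell$. Thus $\xi_0=1-\theta$.

If $\xi_\ell\ge\min\{\alpha,\beta\}+\theta$, the chain ends at $B_\ell$. In the first case of our choice of $K$, this already happens at $B_0$. If the chain does not end, add a bin $B_{\ell+1}$ and two items $v_\ell,w_\ell$, eligible only for $B_\ell$ and $B_{\ell+1}$. In $B_\ell$ they have sizes $(1,0)$ and $(0,1)$, and $z$ places there the fractions
$$1+\xi_\ell-\alpha-\theta\qquad\text{and}\qquad1+\xi_\ell-\beta-\theta,$$
respectively. They are the incoming items of $B_{\ell+1}$, which receives the rest of them.

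Suppose that $\xi_\ell\ge1-\theta$. Both fractions are positive because $\alpha,\beta\le2-4\theta$, and they are below 1 because the chain did not end. Their sum is
$$\xi_{\ell+1}=2\xi_\ell+2-\alpha-\beta-2\theta\ge2\xi_\ell-1+2\theta\ge\xi_\ell+\theta.$$
By induction the construction is well defined, and it terminates. Property (a) is immediate.

Suppose that $A$ violates (b), and consider the chain which receives the root. Let $B_\ell$ be a bin, other than the last, that receives all its incoming items. If it also receives $v_\ell$, then
$$W^x_{B_\ell}(A)-W^x_{B_\ell}(z)=\xi_\ell+1-(1+\xi_\ell-\alpha-\theta)=\alpha+\theta.$$
So $v_\ell$ goes to $B_{\ell+1}$, and by symmetry so does $w_\ell$. By induction the last bin receives all its incoming items. Its weight then exceeds its fractional weight by at least $\min\{\alpha,\beta\}+\theta$ in both coordinates, a contradiction. □

Lemma 3 compares assignments only with a fractional solution. To obtain hardness on feasible instances we use *label cover*. An instance consists of a bipartite graph $(U,V,F)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for every edge $f$. A labelling $\lambda:U\cup V\to\Sigma$ *satisfies* $f=(u,v)$ if $\pi_f(\lambda(u))=\lambda(v)$.

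**Fact 1** ([1,9,19]). *For every $s>0$ there is a finite alphabet for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where none satisfies more than a fraction $s$. One may assume that all vertices of $U$ have the same degree, and that all degrees are bounded by a constant depending on $s$.*

The reduction uses copies of $H$ indexed by functions on $\Sigma$, as in the long code [5]. The idea of converting a gap example into a reduction is familiar from constraint satisfaction [18]. The second coordinate also lets us copy a numerical value to many bins, much as two commodities can express linear programs in [12].

**Theorem 2.** *Let $(\alpha,\beta)$ be a fixed pair that is not admissible. It is NP-hard to distinguish feasible instances from instances that have no assignment with overflow $(\alpha,\beta)$. This holds even if all capacities are equal.*

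**Proof.** Take $H$, $z$ and $\theta$ from Lemma 3. If $Q$ is a common denominator of $z$, we can write $z=(A_1+\dots+A_Q)/Q$ with assignments $A_k$. For each bin $j$ of $H$, put
$$r_{kj}=(3,3)-W_j(A_k)\in[0,3]^2.$$
Let $\rho=\theta/(9Q)$, take an instance from Fact 1 with $s=\rho/4$, and let $\delta=\rho/(2|\Sigma|+2)$.

*Construction.* We first create two kinds of bins. Each of them *listens* to certain pairs $(p,\sigma)$ of a vertex and a label. The integer $M$ is fixed below.

- For every $u\in U$ and every function $g:\Sigma\to\{1,\dots,Q\}$ there is a copy $H_{u,g}$ of $H$, with its own items. Its bins have capacity $(3,3)$ and listen to all pairs $(u,\sigma)$.
- For every edge $f=(u,v)$ and every label $\sigma$ there is a *test bin* of capacity $(M,M)$. It listens to $(u,\sigma)$ and to all $(v,\tau)$ with $\tau\ne\pi_f(\sigma)$.

Let $N$ be the number of these bins, and put $M=\max\{3,\lceil N\max\{\alpha,\beta\}/\delta\rceil\}$.

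Consider a pair $(p,\sigma)$ with listeners $L_1,\dots,L_a$. It gets *relay bins* $R_1,\dots,R_{a+1}$ of capacity $(M,M)$, and the following items for each $h=1,\dots,a$.

- There are $M$ *link items*, of size $(1,0)$ in $R_h$ and of size $(1,1)$ in $R_{h+1}$.
- There are $M$ *signal items*, of size $(0,1)$ in $R_h$. Their size in $L_h$ is $(1,0)$ if $L_h$ is a test bin, and $r_{g(\sigma),j}/M$ if $L_h$ is bin $j$ of $H_{p,g}$.

These items are eligible for no other bins. Finally, every vertex $p$ has $M$ *tokens* of size $(1,1)$, eligible for the first relay bin of each pair $(p,\sigma)$. The construction takes polynomial time.

*Suppose that $\lambda$ satisfies all edges.* Put all tokens of $p$ into the first relay bin of $(p,\lambda(p))$. For this pair, put every link item into its later bin and every signal item into its listener. For all other pairs, leave the link and signal items with index $h$ in $R_h$. All relay bins are then within capacity.

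A test bin listens to at most one pair of the form $(p,\lambda(p))$, so it is within capacity too. In $H_{u,g}$ use the assignment $A_k$ with $k=g(\lambda(u))$. Its bin $j$ has weight $W_j(A_k)+r_{kj}=(3,3)$. The instance is therefore feasible.

*Suppose that some assignment has overflow $(\alpha,\beta)$.* Let $\mu_p(\sigma)$ be the fraction of the tokens of $p$ placed in the first relay bin of $(p,\sigma)$. Then $\mu_p$ is a probability distribution on $\Sigma$.

If $R_h$ holds $t$ items of size $(1,1)$, then at least $t-\alpha$ link items move on to $R_{h+1}$, and at least $t-\beta$ signal items go to $L_h$. By induction and the choice of $M$, we obtain:
$$\text{every listener of }(p,\sigma)\text{ receives at least }M(\mu_p(\sigma)-\delta)\text{ signal items of this pair.}\tag{4}$$
For the test bin of $f=(u,v)$ and $\sigma$, this gives
$$\mu_u(\sigma)+1-\mu_v(\pi_f(\sigma))-|\Sigma|\delta\le1+\alpha/M\le1+\delta,$$
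and therefore
$$\mu_v(\pi_f(\sigma))\ge\mu_u(\sigma)-\rho/2.\tag{5}$$

We claim that every $u\in U$ has a label $\sigma_u$ with $\mu_u(\sigma_u)\ge\rho$. Suppose that $u$ has none. List the labels in any order. For $k=1,\dots,Q-1$, cut the list where its accumulated probability first reaches $k/Q$. This defines a function $g$ with $\mu_u(g^{-1}(k))\ge1/Q-\rho$ for all $k$. By (4), the signal items in bin $j$ of $H_{u,g}$ have $x$-weight at least
$$\begin{aligned}\sum_\sigma(\mu_u(\sigma)-\delta)\,r^x_{g(\sigma),j}&\ge\sum_{k=1}^Q\Big(\frac1Q-\rho\Big)r^x_{kj}-3|\Sigma|\delta\\&\ge3-W^x_j(z)-3Q\rho-\frac{3\rho}2\\&\ge3-W^x_j(z)-\frac\theta2.\end{aligned}$$
The same estimate holds for $y$. Now apply Lemma 3(b) to the items of $H_{u,g}$. Some bin has total $x$-weight at least $3+\alpha+\theta/2$ or total $y$-weight at least $3+\beta+\theta/2$. This contradiction proves the claim.

Label each $u\in U$ by $\sigma_u$, and draw the label of each $v\in V$ from $\mu_v$. By (5), every edge is satisfied with probability at least $\rho/2$. So some labelling satisfies more than a fraction $s$ of the edges, as required.

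To make the capacities equal, give each bin of each $H_{u,g}$ capacity $(M,M)$, together with $M-3$ extra items of size $(1,1)$ that are eligible only there. □

In particular, the additive term $\frac32p_{\max}$ in Corollary 1 cannot be replaced by $(\frac32-\varepsilon)p_{\max}$ for any $\varepsilon>0$, unless $P=NP$.

## 4. Bunches of two and three bins

We now use extra bins in place of extra capacity. A *packing into $k$-bunches* is an assignment in which the items of each bin $j$ can be divided into $k$ sets, each of total size at most $(X_j,Y_j)$. The upper bound is the usual argument with basic solutions (compare [7,16]).

**Lemma 4.** *For a feasible instance, a packing into 3-bunches can be found in polynomial time.*

**Proof.** Delete the pairs whose item does not fit alone into the bin, and compute a vertex of the polytope of feasible fractional assignments. Let $S$ be a set of split items, and let $B$ be the set of bins containing parts of them. The positive variables of these items give at least $2|S|$ linearly independent columns, supported on $|S|+2|B|$ rows. Hence $|S|\le2|B|$.

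By Hall's theorem, the split items can be distributed to eligible bins, at most two per bin. One copy of each bin takes its unsplit items, and each of the other two takes at most one split item. □

For the lower bound we combine two hard instances. The first forces many bins to have weight 2. The second forces a small item into one of these bins.

**Fact 2** ([17]). *There is a constant $\gamma\in(0,1)$ with the following property. For three-dimensional matching on three sets of size $q$, with every element in at most three triples, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\gamma)q$ triples.*

We may assume that every element lies in some triple. Adapting the gadget of [16], we define a system $G$ with one unit bin per triple. Each element of the first set gives an item $(1,0)$, and each element of the second set gives an item $(0,1)$. An element of the third set that lies in $t$ triples gives $t-1$ *dummy* items $(1,1)$. Every item is eligible for the triples containing its element.

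Thus $G$ has at most $3q$ bins and at most $4q$ items. If there is a perfect matching, $G$ is feasible: each matched triple takes its two non-dummy items, and every other triple takes a dummy. Call a bin *heavy* if the items of $G$ give it weight at least 2 in some coordinate.

**Lemma 5.** *Suppose that every matching has at most $(1-\gamma)q$ triples. If all but $r$ items of $G$ are assigned and $h$ bins are heavy, then $r+4h\ge\gamma q/2$.*

**Proof.** Empty the heavy bins, each of which has at most four eligible items. Suppose that $r_1$ non-dummy items and $r_2$ dummies are now unassigned, so that $r_1+r_2\le r+4h$.

A bin with a dummy contains nothing else. So exactly $q+r_2$ bins have no dummy, and they hold $2q-r_1$ items. At least $q-r_1-r_2$ of them hold two items. The corresponding triples are disjoint in the first two sets.

Every element of the third set lies in at least one of the $q+r_2$ triples without a dummy. Hence discarding at most $r_2$ triples removes all repetitions in the third set. We obtain a matching with at least $q-r_1-2r_2\ge q-2(r+4h)$ triples. □

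The next lemma is a weak form of the known hardness of hypergraph vertex cover [8]. We include a proof because we need bounded degrees.

**Lemma 6.** *For every $\eta\in(0,1)$ there is a positive integer $\Delta$ such that, for hypergraphs with $N$ vertices, non-empty edges and maximum degree at most $\Delta$, it is NP-hard to distinguish the following cases:*

(a) *some set of at most $\eta N$ vertices meets every edge;*

(b) *every set of at least $\eta N$ vertices contains an edge.*

**Proof.** Let $Q=\lceil1/\eta\rceil$ and $\ell=Q\ln(2/\eta)$, and apply Fact 1 with $s<\eta/(2\ell^2)$. The vertices are the pairs $(u,g)$ with $u\in U$ and $g:\Sigma\to\{1,\dots,Q\}$. Those with the same $u$ form the *block* of $u$. For a vertex set $S$, let
$$L_u(S)=\{\sigma\in\Sigma:\ g(\sigma)\ne1\text{ for all }(u,g)\in S\}.$$
Take any two edges $f=(u,v)$ and $f'=(u',v)$ of the label cover instance, possibly equal. A non-empty subset $S$ of the union of the blocks of $u$ and $u'$ is a hyperedge if
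$$\pi_f(L_u(S))\cap\pi_{f'}(L_{u'}(S))=\emptyset.$$
The blocks have constant size and the graph has bounded degree, so the hypergraph has bounded degree.

If $\lambda$ satisfies all edges, consider the $N/Q$ vertices $(u,g)$ with $g(\lambda(u))=1$. For a set $S$ avoiding them, both projections above contain $\lambda(v)$. So these vertices meet every hyperedge, and (a) holds.

Now suppose that a set $S$ of at least $\eta N$ vertices contains no hyperedge. Call $u$ *dense* if $S$ contains at least a fraction $\eta/2$ of its block. At least a fraction $\eta/2$ of $U$ is dense. For dense $u$ we have $(1-1/Q)^{|L_u(S)|}\ge\eta/2$, and hence $|L_u(S)|\le\ell$.

If $u$ and $u'$ are dense, the part of $S$ in their blocks is non-empty and is not a hyperedge. So the two projections intersect for any edges $f=(u,v)$ and $f'=(u',v)$. In particular, $L_u(S)\ne\emptyset$.

Label each dense $u$ by a uniformly random member of $L_u(S)$. For each $v$ with a dense neighbour, fix an edge $f'=(u',v)$ to such a neighbour. Label $v$ by the image under $\pi_{f'}$ of an independent, uniformly random member of $L_{u'}(S)$. Label the remaining vertices arbitrarily. Every edge at a dense vertex is satisfied with probability at least $1/\ell^2$. Thus some labelling satisfies a fraction at least $\eta/(2\ell^2)>s$ of all edges. Hence (b) holds for the negative instances of Fact 1. □

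**Theorem 3.** *There is a constant $\varepsilon>0$ for which the following holds. Consider instances with unit bins and arbitrary eligible pairs, in which each item has a bin-independent size from $\{(1,0),(0,1),(1,1),(\varepsilon,\varepsilon)\}$. It is NP-hard to distinguish feasible instances from those in which every assignment gives some bin weight at least $2+\varepsilon$ in some coordinate.*

*Consequently, unless $P=NP$, no polynomial time algorithm packs every feasible instance into 2-bunches, and none approximates the two-dimensional makespan on unrelated machines within a factor below $2+\varepsilon$.*

**Proof.** Let $\eta=\gamma/40$, take $\Delta$ from Lemma 6, and put $\varepsilon=1/\Delta$. From one Boolean formula, construct both a system $G$ by Fact 2 and a hypergraph on $N$ vertices by Lemma 6. The packing instance has three parts.

- For each vertex $p$ there is a copy $G_p$ of $G$. Its bins are denoted by $(p,t)$, where $t$ is a triple.
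- For each item of $G$ there are $\lfloor\eta N\rfloor$ *spare bins*, for which exactly the $N$ copies of that item are eligible.
- For each hyperedge $S$ and each triple $t$ there is a *small item* $(\varepsilon,\varepsilon)$, eligible for the bins $(p,t)$ with $p\in S$.

If the formula is satisfiable, let $C$ be a set of at most $\eta N$ vertices meeting all hyperedges. For $p\in C$, put the items of $G_p$ into spare bins, one per bin. Pack every other $G_p$ according to a perfect matching. Put the small item of $S$ and $t$ into a bin $(p,t)$ with $p\in S\cap C$. Such a bin receives at most $\Delta$ small items and nothing else, so the assignment is feasible.

If the formula is unsatisfiable, suppose that some assignment keeps all weights below $2+\varepsilon\le3$. Let $r_p$ be the number of items of $G_p$ in spare bins, and let $h_p$ be the number of heavy bins of $G_p$. A spare bin holds at most two items, so
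$$\sum_pr_p\le2\cdot4q\cdot\eta N=\gamma qN/5.$$
Lemma 5 now gives
$$\sum_ph_p\ge\frac14\Big(\frac12-\frac15\Big)\gamma qN=3q\,\eta N.$$
There are at most $3q$ triples. So for some triple $t$, the bin $(p,t)$ is heavy for at least $\eta N$ vertices $p$. By Lemma 6(b), these vertices contain a hyperedge $S$. The small item of $S$ and $t$ then lies in a heavy bin, which has weight at least $2+\varepsilon$ in some coordinate. This is a contradiction.

The consequences follow, since a packing into 2-bunches gives every unit bin weight at most $(2,2)$. □

## 5. Conclusions

Doubling the bins works in polynomial time for identical two-dimensional bins and for unrelated one-dimensional bins. Unless $P=NP$, it fails for unrelated two-dimensional bins. Under the same assumption, the achievable additive errors are exactly the admissible pairs, and the least achievable bunch size is three.

Some questions remain. The best ratio for the two-dimensional makespan lies between $2+\varepsilon$ and $5/2$. Theorem 2 does not close this gap, because its capacities are much larger than its items. We also do not know the best additive error in three dimensions. Finally, Theorem 3 uses arbitrary eligibility constraints. It would be interesting to know whether 2-bunches can be found in polynomial time when the bins differ only in their capacities.

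## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[2] Y. Azar, A. Epstein, Convex programming for scheduling unrelated parallel machines, in: Proceedings of STOC 2005, pp. 331–337.

[3] N. Bansal, On a generalization of iterated and randomized rounding, in: Proceedings of STOC 2019; arXiv:1811.01597.

[4] N. Bansal, M. Eliáš, A. Khan, Improved approximation for vector bin packing, in: Proceedings of SODA 2016.

[5] M. Bellare, O. Goldreich, M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, SIAM J. Comput. 27 (1998) 804–915.

[6] V. Bonifaci, A. Wiese, Scheduling unrelated machines of few different types, arXiv:1205.0974, 2012.

[7] A. Caprara, P. Toth, Lower bounds and algorithms for the 2-dimensional vector packing problem, Discrete Appl. Math. 111 (2001) 231–262.

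[8] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[9] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[10] B. Gavish, H. Pirkul, Algorithms for the multi-resource generalized assignment problem, Management Sci. 37 (1991) 695–713.

[11] D.G. Harris, A. Srinivasan, The Moser–Tardos framework with partial resampling, J. ACM 66 (2019); arXiv:1406.5943.

[12] A. Itai, Two-commodity flow, J. ACM 25 (1978) 596–611.

[13] R.M. Karp, F.T. Leighton, R.L. Rivest, C.D. Thompson, U.V. Vazirani, V.V. Vazirani, Global wire routing in two-dimensional arrays, Algorithmica 2 (1987) 113–129.

[14] H. Kellerer, V. Kotov, An approximation algorithm with absolute worst-case performance ratio 2 for two-dimensional vector packing, Oper. Res. Lett. 31 (2003) 35–41.

[15] A. Kulik, M. Mnich, H. Shachnai, Improved approximations for vector bin packing via iterative randomized rounding, in: Proceedings of FOCS 2023; arXiv:2205.12828.

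[16] J.K. Lenstra, D.B. Shmoys, É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, Math. Programming 46 (1990) 259–271.

[17] E. Petrank, The hardness of approximation: gap location, Comput. Complexity 4 (1994) 133–157.

[18] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in: Proceedings of STOC 2008, pp. 245–254.

[19] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[20] D.B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Programming 62 (1993) 461–474.

[21] J. Verschae, A. Wiese, On the configuration-LP for scheduling on unrelated machines, J. Scheduling 17 (2014) 371–383.

[22] Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan, preprint, arXiv:2612.30711, 2026.
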